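# A Short Proof of Kushner's w.p.1 Convergence Theorem for Stochastic Approximation with Discontinuous Dynamics

Claude

*Autonomous unpublished manuscript*

Kushner's theorem on the w.p.1 boundedness and convergence of $X_{n+1}=X_n+a_nh(X_n,\xi_n)$ is proved without a recurrence argument or stopping times. The hypotheses are a subset of his. The gains are square summable but not summable, $h$ is bounded on bounded $x$-sets but may be discontinuous, and the noise obeys averaging and growth bounds. A coercive Liapunov function with bounded Hessian decreases along the mean flow outside a compact set. If this function is made constant on the compact set before being perturbed, a single supermartingale bounds the iterates. All the conclusions of the theorem follow, and its condition (A7) is not needed. Under the corresponding bounds, the same proof covers Markovian state dependent noise.

## 1. INTRODUCTION

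Reference [1] uses perturbed test functions to study the recursion

$$X_{n+1}=X_n+a_nh(X_n,\xi_n),\qquad X_n\in R^r, \tag{1.1}$$

in which the $\xi_n$ are correlated and only conditional averages of $h$ need be smooth. Its main result, Theorem 1, shows that the iterates are bounded w.p.1 and describes their limits through a mean equation $\dot x=\bar h(x)$.

The Liapunov function $V$ of that theorem is required to decrease only outside a compact set $Q_0$. For this reason, boundedness is proved in [1] in two stages. A stopped supermartingale shows that $Q_0$ is recurrent, and a maximal inequality for a second stopped process confines the later excursions. Recurrence followed by a local analysis is also the method of [3, 4] and, even for martingale difference noise, of [5].

Both stages can be removed. We replace $V$ by $U=\varphi(V)$, which is constant on $Q_0$, equals $V$ far away, and nowhere increases along the mean flow. The difference $U-V$ has compact support. The averaging hypotheses of [1] already cover functions of compact support, and the perturbation is linear in the test function, so $U$ needs no new estimate. Its perturbation, rescaled by deterministic factors, is a nonnegative supermartingale from a fixed time on, wherever the iterates go. This also bounds $EV(X_n)$, so the remaining martingales are bounded in $L^2$ and need no localization. Only a crude one-step error bound is required, and condition (A7) of [1] drops out.

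The ingredients have precedents. The perturbation, and the cancellation in Part 1 below, come from [1]. Bottou [6] uses a Liapunov function that is flat on a ball to confine online gradient descent with independent samples. Liu, Xie and Zhang [7] use a related transformation for scalar processes with pathwise increment bounds. In [8] they get an almost supermartingale from a perturbed Liapunov function when the mean update is contractive. The rescaling is the device used by Robbins and Siegmund [9]. The deterministic Part 4 is the standard ODE argument [2, 10], with LaSalle's invariance principle. It is written out in full, including the step for which [1] refers to [2]. The contribution here is the observation that flattening before perturbing stays within Kushner's hypotheses and replaces his whole stability argument.

Section 2 proves Theorem 1 of [1]. Section 3 gives the state dependent version, which is the unconstrained half of Theorem 3 of [1]. Section 4 contains an example concerning one hypothesis and is not used in the proofs. The projected, unbounded noise and weak convergence variants in [1] are not treated.

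## 2. THE ALGORITHM (1.1)

**Assumptions.** Write $E_n$ for expectation given $X_0$ and $\xi_j$, $j<n$, computed from a regular conditional distribution. Put

$$\delta X_n=X_{n+1}-X_n,\qquad h_{nj}(x)=E_nh(x,\xi_j)\quad (j\ge n).$$

A continuously differentiable vector field $\bar h$ is given, and $LF=F_x'\bar h$, the prime denoting transpose. The class $\mathcal C_0^2$ consists of the real $C^2$ functions on $R^r$ with compact support. Constants $K$ may vary from line to line and with the test function, but do not depend on $n$, $x$ or $\omega$. The numbering below is that of [1].

**(A1)** The $a_n$ are positive numbers with $\sum a_n=\infty$ and $\sum a_n^2<\infty$. The function $h$ is measurable, and is bounded on each bounded $x$-set uniformly over the values of the noise.

**(A2)** $V\ge0$ is a $C^2$ function with bounded Hessian, and $V(x)\to\infty$ as $|x|\to\infty$. For some $\lambda_0$ and $\varepsilon_0>0$, we have $LV<-\varepsilon_0$ outside $Q_0=\{V\le\lambda_0\}$.

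**(A3)** For $F=V$ and for each $F\in\mathcal C_0^2$, the series

$$F_0(x,n)=\sum_{j\ge n}a_jF_x'(x)\,[h_{nj}(x)-\bar h(x)] \tag{2.1}$$

satisfies $|F_0(x,n)|\le Ka_n(1+|LV(x)|)$.

**(A4)** $E_n|h(x,\xi_n)|^2\le K(1+|LV(x)|)$.

**(A5)** $|LV(x)|\le K(1+V(x))$.

**(A6)** For $F$ as in (A3), the terms of $F_0(x,n+1)$ are differentiable in $x$, and the sum of their gradients has norm at most $Ka_n(1+|LV(x)|^{1/2})$.

The conventions are those used in [1]. Off one null set, the series converge and the bounds hold for every $x$. For each $n$, the partial sums are bounded uniformly in $\omega$ and on compact $x$-sets, so the series may be integrated termwise. When $F\in\mathcal C_0^2$, the series vanish off the support of $F$, so it is immaterial whether $LV$ or $LF$ appears in (A3) and (A6).

The boundedness requirement in (A2) is read as one on the Hessian. This is what the Taylor remainder in [1, (2.2)] uses, and Section 4 shows that the theorem would be false with a gradient bound in its place.

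Reference [1] also assumes that $\{a_{n+1}/a_n\}$ and $\{\xi_n\}$ are bounded, and imposes a bound (A7) on $E_n|LV(x+sa_nh(x,\xi_n))|$ for $0\le s\le1$. We omit these conditions.

A set is *invariant* for

$$\dot x=\bar h(x) \tag{2.2}$$

if it is a union of orbits defined for all real times. Starting outside $Q_0$, the function $V$ grows at rate at least $\varepsilon_0$ in backward time. Hence all bounded invariant sets lie in $Q_0$, and their union $S$ is the largest one. Convergence to a set means that the distance to it tends to zero.

**Theorem 1.** *Under (A1)–(A6), the following statements hold outside one null set.*

(i) *The sequence $\{X_n\}$ is bounded.*

(ii) *$X_n\to S$.*

(iii) *If $LV\le0$ everywhere, then $X_n\to\{x:LV(x)=0\}$.*

(iv) *If $x_0$ is an asymptotically stable equilibrium of (2.2), and $\{X_n\}$ visits a compact subset $A$ of its domain of attraction infinitely often, then $X_n\to x_0$.*

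We use Gronwall's inequality and two textbook facts. A nonnegative supermartingale has a finite limit w.p.1. A series of martingale differences with summable second moments converges w.p.1.

**Proof.** By conditioning on the events $\{|X_0|\le k\}$, we may take $X_0$ bounded. Each $X_n$ is then a bounded random variable by (A1), so all expectations below exist. Put $W=1+V$.

*Part 1. One step.* Let $F$ lie in the linear span of $V$ and $\mathcal C_0^2$, and set $\tilde F_n=F(X_n)+F_0(X_n,n)$. Since (2.1) is linear in $F$, the assumptions give

$$|F_0(x,n)|\le Ka_nW(x),\qquad E_n|\delta X_n|^2\le Ka_n^2W(X_n), \tag{2.3}$$

and bound the sum of gradients in (A6) by $Ka_nW(x)^{1/2}$. The Hessian bound gives

$$W(x+u)\le W(x+u)+W(x-u)\le 2W(x)+K|u|^2.$$

Integrating the gradients along the segment from $x$ to $x+u$, we obtain

$$|F_0(x+u,n+1)-F_0(x,n+1)|\le Ka_n|u|\big(W(x)^{1/2}+|u|\big)\le K\big(a_n^2W(x)+|u|^2\big).$$

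Together with Taylor's formula for $F$, this yields

$$\tilde F_{n+1}=F(X_n)+\big[F_x'(X_n)\delta X_n+F_0(X_n,n+1)\big]+O\big(a_n^2W(X_n)+|\delta X_n|^2\big).$$

Since

$$E_nh(X_n,\xi_n)=h_{nn}(X_n),\qquad E_nh_{n+1,j}(X_n)=h_{nj}(X_n)\quad(j>n), \tag{2.4}$$

the square bracket has conditional expectation $a_nLF(X_n)+F_0(X_n,n)$. Therefore

$$E_n\tilde F_{n+1}=\tilde F_n+a_nLF(X_n)+R_n,\qquad |R_n|\le Ka_n^2W(X_n). \tag{2.5}$$

*Part 2. Boundedness.* Choose a smooth nondecreasing $\varphi\ge1$ which is constant on $(-\infty,\lambda_0]$ and has $\varphi(v)=v$ for all large $v$. Then $U=\varphi(V)$ satisfies

$$U-V\in\mathcal C_0^2,\qquad W\le KU,\qquad LU=\frac{d\varphi}{dv}(V)\,LV\le0\ \text{ on all of }R^r.$$

In particular, Part 1 applies to $U$. By (2.3), $\tilde U_n\ge U(X_n)/2$ from some nonrandom time $N$ on. By (2.5), there is then a constant $c>0$ such that $E_n\tilde U_{n+1}\le(1+ca_n^2)\tilde U_n$ for $n\ge N$. Thus

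$$Y_n=\tilde U_n\prod_{j\ge n}(1+ca_j^2),\qquad n\ge N,$$

is a nonnegative supermartingale, and $W(X_n)\le KY_n$. Consequently

$$\sup_nW(X_n)<\infty\ \text{ w.p.1},\qquad \sup_nEW(X_n)<\infty. \tag{2.6}$$

This proves (i).

*Part 3. Averaging.* Take $F\in\mathcal C_0^2$, so that $F$ is Lipschitz and $|F_0(x,n)|\le Ka_n$. With $m_n=\tilde F_{n+1}-E_n\tilde F_{n+1}$, equation (2.5) reads

$$\tilde F_{n+1}-\tilde F_n-a_nLF(X_n)=m_n+R_n.$$

By (2.6), $\sum E|R_n|<\infty$. Conditional expectation minimizes mean square error, so (2.3) and (2.6) also give

$$Em_n^2\le E|\tilde F_{n+1}-F(X_n)|^2\le K(a_n^2+a_{n+1}^2).$$

Hence $\sum(m_n+R_n)$ converges w.p.1. As $F_0(X_n,n)\to0$, it follows that

$$F(X_n)-\sum_{i<n}a_iLF(X_i)\quad\text{has a finite limit w.p.1.} \tag{2.7}$$

For each integer $k$, any $C^2$ function agrees on $\{|x|<k\}$ with a member of $\mathcal C_0^2$. By (i), (2.7) therefore holds for each $C^2$ function $F$.

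*Part 4. The limit points.* Fix a bounded path on which the limit in (2.7) exists for $V$ and for the $r$ coordinate functions. Put $t_n=\sum_{i<n}a_i$ and $X(t)=X_n$ on $[t_n,t_{n+1})$. By (2.7) and $a_n\to0$, the function

$$e(t)=X(t)-\int_0^t\bar h(X(u))\,du$$

has a finite limit as $t\to\infty$.

Let $B$ be a closed ball containing all points within distance 1 of the path. Multiply $\bar h$ by a smooth cutoff function equal to 1 on $B$. The resulting field has a global Lipschitz constant $C$ and a flow $\Phi_s$, $s\in R$, whose orbits solve (2.2) while they are in $B$. Gronwall's inequality, applied in both time directions, gives for each $T$

$$\sup_{|s|\le T}|X(t+s)-\Phi_s(X(t))|\le \exp(CT)\sup_{|s|\le T}|e(t+s)-e(t)|\longrightarrow0\quad(t\to\infty). \tag{2.8}$$

Let $\Gamma\subset B$ be the compact set of limit points of $\{X_n\}$, so that $X_n\to\Gamma$. If $\tau_k\to\infty$ and $X(\tau_k)\to y$, then (2.8) gives $X(\tau_k+s)\to\Phi_s(y)$ for every real $s$. Thus $\Gamma$ is invariant for (2.2), which proves (ii).

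Suppose that $LV\le0$. The sums $\sum_{i<n}a_iLV(X_i)$ are nonincreasing, and they are bounded below by (2.7) and $V\ge0$. So they converge, and by (2.7) so does $V(X_n)$. Then $V$ is constant on the invariant set $\Gamma$, whence $LV=0$ there. This proves (iii).

In case (iv), $\Gamma$ meets $A$. Being closed and invariant, it contains $x_0$. Given $\varepsilon\in(0,1)$, choose $\rho\in(0,\varepsilon)$ so that the solutions of (2.2) starting in $D=\{|x-x_0|\le\rho\}$ stay within $\varepsilon$ of $x_0$ and tend to $x_0$. These solutions remain in $B$. The open sets $\{x:|\Phi_s(x)-x_0|<\rho/2\}$, $s\ge1$, therefore cover $D$. By compactness, those with $1\le s\le T$ suffice, for some $T$.

By (2.8), whenever $t$ is large enough and $X(t)\in D$, the path stays within $2\varepsilon$ of $x_0$ on $[t,t+T]$ and is again in $D$ at some time in $[t+1,t+T]$. Such a $t$ exists because $x_0\in\Gamma$. By induction, the path stays within $2\varepsilon$ of $x_0$ from then on. This proves (iv). Q.E.D.

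## 3. STATE DEPENDENT NOISE

We use the Markov model of [1, Section 4]. An initial value $\xi_{-1}$ is given, and $E_n$ now conditions on $X_j$, $j\le n$, and $\xi_j$, $j<n$. The conditional law of $\xi_n$ is $P(\xi_{n-1},\cdot\,|X_n)$, for a jointly measurable transition kernel $P$. Write $P(\xi,m,\cdot\,|x)$ for its $m$th iterate with $x$ held fixed, and redefine

$$h_{nj}(x)=\int h(x,\xi)\,P(\xi_{n-1},j-n+1,d\xi\,|x). \tag{3.1}$$

The series in (A3) and (A6) then become those of [1, (4.1), (4.2)].

**Theorem 2.** *In this model, let (A1)–(A6) hold with $h_{nj}$ given by (3.1), condition (A4) being required only at $x=X_n$. Then statements (i)–(iv) of Theorem 1 hold w.p.1.*

**Proof.** The preceding proof used (A4) only at $x=X_n$, and used the definition of $h_{nj}$ only through (2.4). The first identity in (2.4) is (3.1) with $j=n$. For $j>n$, the Chapman–Kolmogorov equation gives

$$E_nh_{n+1,j}(X_n)=\int P(\xi_{n-1},d\eta\,|X_n)\int h(X_n,\xi)\,P(\eta,j-n,d\xi\,|X_n)=h_{nj}(X_n),$$

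which is the second. Q.E.D.

## 4. AN EXAMPLE CONCERNING (A2)

A bound on $V_x$ cannot replace the bound on the Hessian, even without noise. Take $r=2$, $a_n=1/(n+1)$ and $p_n=(2+t_n,0)$. The discs with centers $p_n$ and radii $a_n/3$ are disjoint. Let $\theta$ be a smooth function equal to $\pi$ near 0 and to 0 on $[1/4,\infty)$. Let $\psi$ rotate each point $x$ of the $n$th disc about $p_n$ through the angle $\theta(|x-p_n|/a_n)$, and fix all other points. Then $\psi$ is a smooth diffeomorphism. Its Jacobian matrix and the inverse matrix are bounded, because the maps on the discs are rescaled copies of one map.

Choose a smooth $v\ge0$ with $v(x)=|x|$ for $|x|\ge1$ and $v\le1$ on the unit disc. Put $V=v\circ\psi$ and $h=\bar h=-V_x$. Then $V_x$ is bounded, $V(x)\to\infty$ as $|x|\to\infty$, and $LV=-|V_x|^2$ is bounded away from zero outside $\{V\le1\}$. All the series (2.1) vanish and $LV$ is bounded. Thus every hypothesis except the Hessian bound holds, including those of [1] that we omitted. But $h(p_n)=(1,0)$, so $X_0=p_0$ gives the unbounded sequence $X_n=p_n$.

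## REFERENCES

1. H. J. Kushner, Stochastic approximation with discontinuous dynamics and state dependent noise: w.p.1 and weak convergence, *J. Math. Anal. Appl.* **82** (1981), 527–542.
2. H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer, New York, 1978.
3. H. J. Kushner and G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed., Springer, New York, 2003.
4. C. Andrieu, V. B. Tadić and M. Vihola, On the stability of some controlled Markov chains and its applications to stochastic approximation with Markovian dynamic, *Ann. Appl. Probab.* **25** (2015), 1–45.
5. S. Kamal, Stabilization of stochastic approximation by step size adaptation, arXiv:1007.4689, 2010.
6. L. Bottou, Online algorithms and stochastic approximations, in *Online Learning and Neural Networks* (D. Saad, Ed.), Cambridge Univ. Press, Cambridge, 1998.
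7. X. Liu, Z. Xie and S. Zhang, Extensions of Robbins–Siegmund theorem with applications in reinforcement learning, *J. Mach. Learn. Res.* **27** (2026); arXiv:2509.26442.
8. X. Liu, Z. Xie and S. Zhang, Almost sure convergence rates of stochastic approximation and reinforcement learning via a Poisson–Moreau drift, arXiv:2605.07104, 2026.
9. H. Robbins and D. Siegmund, A convergence theorem for non negative almost supermartingales and some applications, in *Optimizing Methods in Statistics* (J. S. Rustagi, Ed.), pp. 233–257, Academic Press, New York, 1971.
10. M. Benaïm, A dynamical system approach to stochastic approximations, *SIAM J. Control Optim.* **34** (1996), 437–472.
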